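# The Largest Age of Information Gain of Cyclic over Probabilistic Scheduling with Heterogeneous Service Times Lies Between 2.164 and 2.19

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the weighted sum age of information (system AoI) in generate-at-will systems with one non-preemptive, work-conserving server, independent heterogeneous service times of finite variance, and independent packet drops. No open-loop scheduler, cyclic or otherwise, improves on the best probabilistic scheduler by a factor above 2.19, whereas earlier arguments give 3. An explicit family of cyclic patterns attains a factor above 2.164, so the factor 2 known for slotted systems fails. For deterministic service times, a factor of 2.26 holds even against age-aware schedulers. We also show that the cyclic scheduler SAMS, run for any fixed number of iterations, can be arbitrarily worse than probabilistic scheduling.

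## I. Introduction

In a generate-at-will (GAW) status update system, a server repeatedly selects one of $N$ sources, which samples a process and sends the sample to a monitor. The age of information (AoI) $\Delta_n(t)$ of source-$n$ is the time since its most recent delivered sample was taken [1]. The weighted sum of the mean ages is the system AoI.

Akar, Liyanaarachchi and Ulukus [2] consider this system with heterogeneous service times and unobserved packet drops. They design a cyclic scheduler, SAMS, and find numerically that it clearly outperforms the best probabilistic scheduler, P-GAW\*; see also [3], [4]. We ask how large this advantage can become if pattern size and computation are unlimited. Since P-GAW\* is found by a scalar search, an answer also gives a lower bound that can be evaluated for thousands of sources.

The closest earlier results are guarantees for randomized policies. With unit service times, such a policy is within a factor 2 of optimal [5]. For unequal lengths, Kenyon and Schabanel [6] give a randomized 3-approximation for data broadcast, whose response time objective is the system AoI with deterministic service and no drops. A factor 3 is also obtained in [7] for general service times and Poisson arrivals, and [8] treats general arrivals. The guarantee in [9] ranges up to 3 and allows different updates to be interleaved. The usual argument keeps the transmission frequencies of the competing schedule, and in our model it again gives 3. We instead change the frequencies, and control the cost by showing that only a limited amount of short traffic fits next to each long packet.

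This paper makes three contributions in the model of [2]. 1) We prove that the largest gain of open-loop over probabilistic scheduling lies between 2.164 and 2.19. The lower value is reached with equal weights, deterministic service and no drops. 2) For deterministic service times and arbitrary drop probabilities, we bound the gain of age-aware scheduling by 2.26. 3) We give three-source systems, with one highly variable service time, in which SAMS with a fixed number of iterations loses an unbounded factor.

## II. System Model

Source-$n$ has weight $w_n>0$, with $\sum_n w_n=1$. Its service times are non-negative, with mean $s_n>0$, variance $v_n<\infty$ and second moment $q_n=s_n^2+v_n$. Each of its packets is sampled when transmission starts and is delivered with probability $u_n=1-p_n>0$. All service times and drops are independent. The server neither idles nor preempts.

Ages start at zero. If the $K$th transmission ends at time $T_K$, the system AoI is

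$$J=\liminf_{K\to\infty}\frac{A_K}{\mathbb E[T_K]},\qquad A_K=\mathbb E\int_0^{T_K}\sum_n w_n\Delta_n(t)\,dt .$$

An *age-aware* scheduler may use all past service times and drops. An *open-loop* scheduler follows a possibly random sequence of sources that is independent of them. Two open-loop classes are of special interest. A *cyclic* scheduler repeats a finite pattern containing every source. A *probabilistic* (P-GAW) scheduler picks source-$n$ with probability $r_n$, independently at each step. For both, $J=\sum_n w_n\mathbb E[\Delta_n]$, where $\mathbb E[\Delta_n]$ is the steady-state mean age.

We write $J_P$ for the system AoI of P-GAW\*, and $J_O$ for the infimum over open-loop schedulers. The quantity of interest is

$$\Gamma=\sup J_P/J_O,$$

where the supremum is over all $N$ and all source parameters.

## III. Analytical Method

**Probabilistic schedulers.** Let $\sigma_n=r_ns_n/\sum_m r_ms_m$ be the utilization of source-$n$. Every positive probability vector $\sigma$ arises in this way. The age is the elapsed time of the current packet plus the lengths of the preceding packets, back to and including the last delivered source-$n$ packet. The renewal formula for the first part and Wald's identity for the second give

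$$\mathbb E[\Delta_n]=\frac{s_n}{u_n\sigma_n}+\sum_m\sigma_m\frac{q_m}{2s_m}. \tag{1}$$

The case without drops is analyzed in [3]. By convexity, P-GAW\* uses

$$\sigma_n=\sqrt{\frac{w_ns_n/u_n}{\lambda+q_n/(2s_n)}}, \tag{2}$$

where $\lambda$ is found by bisection from $\sum_n\sigma_n=1$, at cost $O(N)$ per step.

**Cyclic schedulers.** Fix a pattern and give each packet $i$ a *nominal length* $\ell_i$ equal to its mean service time. Let $\tau_n$ be the fraction of nominal time used by source-$n$. A *gap* of source-$n$ runs from the start of one of its delivered packets to the start of the next. Let $X$ be the nominal length of a gap, and let $\mathbb E_n$ denote the long-run average over the gaps of source-$n$.

These gaps tile the time axis and occur at rate $u_n\tau_n/s_n$. Hence, for any function $b$ of the source,

$$x_n:=\mathbb E_n[X]=\frac{s_n}{u_n\tau_n},\qquad \mathbb E_n\Big[\sum_{i\in\text{gap}}b(\text{source of }i)\Big]=x_n\sum_m\frac{\tau_m b(m)}{s_m}. \tag{3}$$

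If $\hat X$ is the actual duration of a gap, the mean AoI formula of [2], [3] reads $\mathbb E[\Delta_n]=s_n+\mathbb E_n[\hat X^2]/(2\mathbb E_n[\hat X])$. Given the drops, $\hat X$ has mean $X$, and its variance is the sum of the packet variances. So (3) yields

$$\mathbb E[\Delta_n]=D_n+V,\qquad D_n=s_n+\frac{\mathbb E_n[X^2]}{2x_n},\qquad V=\sum_m\frac{\tau_mv_m}{2s_m}. \tag{4}$$

Jensen's inequality and $X^2\ge\sum_{i\in\text{gap}}\ell_i^2$ give, respectively,

$$2D_n\ge x_n+2s_n,\qquad 2D_n\ge\sum_m\tau_ms_m. \tag{5}$$

Taking $\sigma=\tau$ in (1) gives a mean age of at most $3D_n+V$. This is the factor 3 that we improve.

**Reduction to repeated blocks.** Consider any scheduler with finite $J$, and let $K\to\infty$ along a sequence attaining the liminf. Then $A_K=O(K)$. If the scheduler is open-loop, its first $K$ decisions are a mixture of deterministic words, and we replace it by a word with no larger ratio $A_K/\mathbb E[T_K]$.

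Form a block of $R=\lceil K^{1/4}\rceil$ round robin rounds followed by a fresh copy of these $K$ steps. The copy acts as if all ages were zero at its start. Repeat the block independently. In steady state:

- At the start of a copy, the mean age $y$ of source-$n$ satisfies $y\le O(R)+p_n^R(O(K)+y)$. Hence $y=O(R)$.
- This initial age matters only for the time $U$ until the first source-$n$ delivery or the end of the copy. It is independent of $U$, and $w_n\mathbb E[U^2]/2\le A_K$. The extra area is therefore $O(R\sqrt K)$.
- At the end of the copy, the time since the last source-$n$ delivery (or since the copy began) likewise has mean $O(\sqrt K)$. So does the longest service time in the copy, since second moments are finite. The next $R$ rounds thus contribute area $O(R\sqrt K+R^2)$.

The block scheduler has system AoI at most $A_K/\mathbb E[T_K]+O(K^{-1/4})$. It therefore suffices to prove lower bounds for block schedulers. In the open-loop case these are cyclic, so $J_O$ is also the infimum over cyclic schedulers.

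## IV. Lower Bounds on System AoI

### A. Open-Loop Schedulers

Fix a cyclic pattern. We first derive a packing inequality, and then use it to build a P-GAW scheduler.

**Step 1: A packing inequality.** Partition the sources arbitrarily into *long* sources $\mathcal L$ and *short* sources $\mathcal S$, and let $\theta=\sum_{n\in\mathcal L}\tau_n$. For a gap of a short source, let $Q$ be the sum of $\ell_j^2$ over its long packets, and put $\eta=Q/X^2\le1$. For $a>1$ and $\epsilon>0$, define

$$H(r)=\begin{cases}(1+r)^2,&0\le r\le1,\\ 4r,&r\ge1,\end{cases}\qquad \psi(r)=\Big(\frac1{aH(r)-1}-\epsilon\Big)^+,\qquad I(a)=\int_0^\infty\psi(r)\,dr .$$

The function $1/H$ is convex and decreasing, since its two pieces are and their values and slopes agree at $r=1$. The map $t\mapsto t/(a-t)$ is convex and increasing on $[0,1]$. Hence $\psi$ is convex and non-increasing. It also has bounded support. We claim that

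$$\sum_{n\in\mathcal S}\tau_n\,\mathbb E_n\Big[\Big(\frac{\eta}{a-\eta}-\epsilon\Big)^+\Big]\le\frac\theta2\,I(a). \tag{6}$$

Assume $\mathcal S$ is non-empty, as otherwise there is nothing to prove. A gap without long packets contributes zero. In any other gap, let $j$ be a longest long packet, let $\Lambda\ge\ell_j$ be the total length of the long packets, and let $Z=X-\Lambda$. Maximizing over $\Lambda\ge\ell_j$ gives

$$\eta\le\frac{\ell_j\Lambda}{(\Lambda+Z)^2}\le\frac1{H(Z/\ell_j)},\qquad\text{so}\qquad\Big(\frac\eta{a-\eta}-\epsilon\Big)^+\le\psi(Z/\ell_j). \tag{7}$$

Now contract every long packet to a point, so that the short packets tile the line. Let $d(i,j)$ be the distance from the midpoint of short packet $i$ to the point $j$. Suppose the gap starts with packet $i$ and ends just before packet $i'$. These have equal lengths, so $Z=d(i,j)+d(i',j)$. By convexity,

$$\psi(Z/\ell_j)\le\tfrac12\pi^+(i)+\tfrac12\pi^-(i'),$$

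where $\pi^+(i)$ and $\pi^-(i)$ are the sums of $\psi(2d(i,k)/\ell_k)$ over the long packets $k$ after and before $i$, respectively.

These sums are bounded and do not depend on the drops. Their averages over the delivered packets of a source therefore equal their averages over all its packets. Thus the left side of (6) is at most the long-run value, per unit nominal time, of

$$\frac12\sum_{k\text{ long}}\ \sum_{i\text{ short}}\ell_i\,\psi\big(2d(i,k)/\ell_k\big).$$

The midpoint value of a convex function on an interval is at most its average there. The inner sum is thus at most $2\int_0^\infty\psi(2z/\ell_k)\,dz=\ell_kI(a)$, which proves (6). This use of disjoint intervals is in the spirit of the single-machine inequalities of Queyranne [10].

**Step 2: New utilizations.** Set $\epsilon=0.095$ and $\gamma=1+\epsilon$. For $0\le\kappa<\min_n2D_n$, let

$$e_n=\Big(\frac{x_n}{2D_n-\kappa}-1\Big)^+,\qquad g=1+\sum_n\tau_ne_n,\qquad W=\sum_n\tau_n(1+e_n)s_n .$$

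These are continuous in $\kappa$. At $\kappa=0$, (5) gives $g=1$, and $W>0$. At the other end of the range, $g\to\infty$. Fix the first $\kappa>0$ at which $g=\gamma$ or $W=2\gamma^2\kappa$. Then

$$g\le\gamma,\qquad W\ge2\gamma^2\kappa. \tag{8}$$

We will show that $g<\gamma$, so that the second relation is an equality.

Call source-$n$ short if $\beta_n:=2s_n/\kappa<1$, and long otherwise. By (5), long sources have $e_n=0$. Hence $W\le\sum_m\tau_ms_m+\epsilon\kappa/2$, and (5) and (8) give, for every $n$,

$$2D_n\ge\Big(2\gamma^2-\frac\epsilon2\Big)\kappa\ge\frac73\kappa,\qquad 1+e_n\le\frac{2D_n}{2D_n-\kappa}\le\frac74. \tag{9}$$

Put $B=\sum_{n\in\mathcal S}\tau_n\beta_n\le1-\theta$ and $a=2\gamma^2-7B/8>1$. The short sources contribute at most $7B\kappa/8$ to $W$, so $\sum_{m\in\mathcal L}\tau_ms_m\ge a\kappa$. In particular $\theta>0$, and (3) gives $\mathbb E_n[Q]\ge a\kappa x_n$. For a short source, it follows that

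$$x_n(2D_n-\kappa)=\mathbb E_n[X^2]-(1-\beta_n)\kappa x_n\ge\mathbb E_n[X^2(1-t)],\qquad t=\frac{(1-\beta_n)\eta}{a}<1 .$$

By Cauchy–Schwarz, $x_n^2\le\mathbb E_n[X^2(1-t)]\,\mathbb E_n[1/(1-t)]$. Therefore

$$e_n\le\mathbb E_n\Big[\frac t{1-t}\Big]\le(1-\beta_n)\,\mathbb E_n\Big[\frac\eta{a-\eta}\Big]\le(1-\beta_n)\epsilon+\mathbb E_n\Big[\Big(\frac\eta{a-\eta}-\epsilon\Big)^+\Big].$$

Multiplying by $\tau_n$, summing and applying (6), we obtain

$$g-\gamma\le\theta\big(F(B)-\epsilon\big)-\epsilon B,\qquad F(B)=\tfrac12I\big(2\gamma^2-\tfrac78B\big). \tag{10}$$

**Step 3: A scalar estimate.** Since $0<\theta\le1-B$, the right side of (10) is negative provided that

$$(1-B)\big(F(B)-\epsilon\big)<\epsilon B\qquad\text{for all }B\in[0,1]. \tag{11}$$

The function $F$ is convex because $\psi$ is convex in $a$, so three of its values suffice. The integral $I(a)$ ends where $aH(r)=1+1/\epsilon$, and $1/(aH-1)$ has the antiderivatives

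$$\frac1{2\sqrt a}\ln\frac{\sqrt a(1+r)-1}{\sqrt a(1+r)+1}\quad(r\le1),\qquad\frac{\ln(4ar-1)}{4a}\quad(r\ge1).$$

Substitution gives the following values, rounded upward. The second row is used in Section IV-B.

| $\epsilon$ | $F(B)$ | $F(0)$ | $F(1/2)$ | $F(1)$ |
|---|---|---|---|---|
| 0.095 | $\frac12I(2\gamma^2-\frac78B)$ | 0.094 | 0.145 | 0.253 |
| 0.13 | $I(2\gamma^2-\frac78B)$ | 0.129 | 0.204 | 0.353 |

In both rows, $G=F-\epsilon$ satisfies $G(0)\le-0.001$, $G(1/2)\le\epsilon/2+0.009$ and $G(1)<2\epsilon$. For $B\ge1/2$, convexity gives $G(B)<2\epsilon B$, which implies (11). For $B\le1/2$, it gives $G(B)\le-0.001+(\epsilon+0.02)B$, so

$$(1-B)G(B)-\epsilon B\le-0.001+0.021B-0.115B^2<0 .$$

The last inequality holds because $0.021^2<4(0.001)(0.115)$. This proves (11). Hence $g<\gamma$ and $W=2\gamma^2\kappa$.

**Step 4: The probabilistic scheduler.** Take $\sigma_n=\tau_n(1+e_n)/g$. By (1), (9) and the definition of $e_n$, the mean age of source-$n$ under this scheduler is at most

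$$g(2D_n-\kappa)+\frac{\gamma^2\kappa}{g}+\frac74V=2gD_n+(\gamma-g)\frac{\gamma+g}{g}\kappa+\frac74V\le2\gamma(D_n+V).$$

Here we used $(\gamma+g)\kappa/g\le(\gamma+1)\kappa\le\frac73\kappa\le2D_n$. Together with (4) and the block reduction, this proves our main result.

**Theorem 1.** *In the model of Section II, for every cyclic pattern there is a P-GAW scheduler under which each source has at most 2.19 times its mean AoI under the pattern. Every open-loop scheduler satisfies*

$$J\ge J_P/2.19 .$$

### B. Age-Aware Schedulers

Now let the service times be deterministic, and consider an age-aware block scheduler. Its blocks are i.i.d., have bounded length and contain every source, so the long-run averages above exist. Each drop is independent of the past, so (3)–(5) hold with $V=0$.

The proof of (6) needs one change, because $\pi^+(i)$ may now depend on whether packet $i$ is delivered. In (7), we use $Z\ge d(i',j)$ instead:

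$$\psi(Z/\ell_j)\le\pi(i'):=\sum_{k\text{ long, before }i'}\psi\big(d(i',k)/\ell_k\big).$$

The quantity $\pi(i')$ is bounded and is determined before the outcome of packet $i'$. By the martingale law of large numbers, its average over the delivered packets of a source equals its average over all packets of that source. By the midpoint inequality, each long packet $k$ contributes at most $\int_0^\infty\psi(z/\ell_k)\,dz=\ell_kI(a)$ to $\sum_{i'}\ell_{i'}\pi(i')$. So (6) holds with $\theta I(a)$ on the right.

Steps 2–4 now apply with $\epsilon=0.13$ and the second row of the table. The conditions $2\gamma^2-\epsilon/2\ge7/3\ge\gamma+1$ and $a>1$ remain true. We conclude the following.

**Theorem 2.** *In the model of Section II with deterministic service times, every age-aware scheduler satisfies $J\ge J_P/2.26$.*

## V. Examples

**A cyclic gain above 2.164.** The first example has equal weights, deterministic service times and no drops. For an integer $M$, take three groups of sources.

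| Group | Number of sources | Service time |
|---|---|---|
| 1 | $7M^2$ | $1/(7M^2)$ |
| 2 | $9M^2$ | $6/(9M^2)$ |
| 3 | $4M$ | $12$ |

A frame serves one group-3 source, then group 1, then group 2, and then group 1 again. The order within each group is fixed. A frame lasts 20 time units, and the group-3 sources take turns over $4M$ frames.

The gaps alternate between 7 and 13 in group 1. They equal 20 in group 2 and $80M$ in group 3. By (4), the mean ages sum to

$$7M^2\cdot\frac{7^2+13^2}{40}+9M^2\cdot10+4M\cdot40M+O(M)=288.15M^2+O(M).$$

Now let a P-GAW scheduler give total utilization $y_k$ to group $k$. The second term of (1) is at least $6y_3$, and $N\ge16M^2$. By Cauchy–Schwarz within each group, the mean ages sum to at least

$$M^2\Big(\frac7{y_1}+\frac{54}{y_2}+\frac{192}{y_3}+96y_3\Big).$$

Add $520(y_1+y_2+y_3-1)=0$ inside the bracket and apply the AM–GM inequality to each variable. The bracket is at least

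$$2\big(\sqrt{7\cdot520}+\sqrt{54\cdot520}+\sqrt{192\cdot616}\big)-520>623.6 .$$

Since $623.6/288.15>2.164$, letting $M\to\infty$ and using Theorem 1 gives the following.

**Theorem 3.** *In the model of Section II, $2.164<\Gamma\le2.19$.*

The gain exceeds 2 because the pattern hides each long packet inside gaps that the short sources need anyway. P-GAW pays both for irregular spacing and for the elapsed time of the long packet.

**Unbounded loss of SAMS.** The second example has $N=3$, no drops and $s_n=1$ for all $n$. Sources 1 and 2 have deterministic service times, and source 3 has variance $v\to\infty$. The weights are $w_3=1/v$ and $w_1=w_2$. Taking $\sigma=w$ in (1) shows that $J_P\le4$. By (4), every pattern has $J\ge v\tau_3/2$.

In this system, an iteration of SAMS [2] minimizes $\sum_n(a_nf_n+b_n/f_n)$ over probability vectors $f$, where

$$a_n=w_n(v_n+\tilde c_n),\qquad b_n=w_n(1+\tilde c_n).$$

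Here $\tilde c_n$ is the squared coefficient of variation of the time from the end of one source-$n$ packet to the start of the next. It is zero initially, and is afterwards computed from the previous pattern.

Each candidate pattern uses an integer $K\ge1/\min_nf_n$ and rounds $Kf_n$ up or down to $K_n$. Thus $\tau_n=K_n/K\in[f_n/2,2f_n]$. The spreading algorithm of [2] lists the points $k/K_n$, $1\le k\le K_n$, in increasing order. A gap of source-$n$ therefore contains at most $K_m/K_n+1$ packets of source-$m$, so $X\le1/\tau_n+2$.

Fix the number of iterations $L$. All constants implied by $\asymp$, $O$ and $\Omega$ below depend only on $L$. Suppose that an iteration starts with $1+\tilde c_1\asymp1+\tilde c_2\asymp z\ge1$ and $\tilde c_3=O(1)$, as the first one does with $z=1$. Then $0\le a_n\le b_n\asymp z$ for $n=1,2$, while $a_3\asymp1$ and $b_3\asymp1/v$.

The minimizer satisfies $b_n/f_n^2=a_n+\mu$ for a common $\mu$. One of $f_1,f_2$ is at most $1/2$, so $\mu\ge3\min(b_1,b_2)$ and $f_3\to0$. For large $v$, one of $f_1,f_2$ is then at least $1/3$, so $\mu\le9\max(b_1,b_2)$. Hence $\mu\asymp z$, and every candidate has

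$$\tau_1\asymp\tau_2\asymp1,\qquad\tau_3\asymp(vz)^{-1/2}.$$

For $n=1,2$, the time between packets has mean $1/\tau_n-1\asymp1$ and variance $v\tau_3/\tau_n+O(1)$. Also $\tilde c_3=O(1)$, by the bound on $X$. The next iteration thus satisfies the same hypothesis with $z=1+v\tau_3$.

By induction, iteration $k$ has $\tau_3\asymp v^{-\alpha_k}$, where $\alpha_1=1/2$ and $\alpha_{k+1}=1-\alpha_k/2$. All these exponents lie in $[1/2,3/4]$, which proves the following.

**Theorem 4.** *In these three-source systems, SAMS with any fixed number of iterations and any set of rounding parameters has $J=\Omega(v^{1/4})$, while $J_P\le4$.*

**Feedback can beat 2.19.** The last example shows that Theorem 1 needs the open-loop assumption. We use unnormalized weights, which does not affect ratios. Take $M$ fast sources of weight $1/M$, whose service time is 1 with probability $\delta=1/(3M)$ and 0 otherwise. Add $M$ slow sources of weight $4/(3M^2)$ and service time 1. There are no drops. By (1) and Cauchy–Schwarz,

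$$J_P\ge\big(\sqrt{1/3}+\sqrt{4/3}\big)^2+\tfrac12=\tfrac72 .$$

Serve the fast sources in round robin order. Whenever $M$ zero-length packets have been sent since the last unit-length packet, insert the next slow source in turn. The formula $\mathbb E[\Delta_n]=s_n+\mathbb E_n[\hat X^2]/(2\mathbb E_n[\hat X])$ still applies, since a packet's service time is independent of the preceding gap.

Mark a fast transmission if it has length 1 or is followed by an insertion. The marks form an aperiodic renewal process, and the gap of a fast source equals the number of marks in $M$ consecutive positions. After a mark, each of the next $M-1$ positions is marked with probability $\delta$. Hence $\mathbb E_n[\hat X(\hat X-1)]=(M-1)\delta\,\mathbb E_n[\hat X]$, and the mean age of a fast source tends to $2/3$.

Each unit-length packet is slow independently with probability $(1-\delta)^M\to e^{-1/3}$. The gap of a slow source is a sum of $M$ geometric variables, so its mean age is $(1+o(1))Me^{1/3}/2$. Altogether $J\to\frac23(1+e^{1/3})$, and the gain over P-GAW\* is asymptotically at least

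$$\frac{21}{4(1+e^{1/3})}>2.191 .$$

## VI. Summary

With independent heterogeneous service times and independent drops, no open-loop scheduler for a non-preemptive, work-conserving server improves on P-GAW\* by more than a factor 2.19, and cyclic patterns can improve on it by more than 2.164. Equations (1) and (2) thus give a lower bound against which any pattern can be checked at large scale. Such a check is useful, since SAMS with a fixed number of iterations has no constant-factor guarantee. We have not determined $\Gamma$ exactly: the two bounds differ by about 1.2%. Whether the age-aware bound 2.26 extends to random service times also remains open.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *IEEE INFOCOM*, 2012.

[2] N. Akar, S. Liyanaarachchi, and S. Ulukus, "Scalable cyclic schedulers for age of information optimization in large-scale status update systems," arXiv:2401.04904.

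[3] E. O. Gamgam, N. Akar, and S. Ulukus, "Minimizing age of information with generate at will status updates and age-agnostic cyclic scheduling," arXiv:2311.18791.

[4] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Cyclic scheduler design for minimizing age of information in massive scale networks susceptible to packet errors," arXiv:2406.15541.

[5] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, 2018.

[6] C. Kenyon and N. Schabanel, "The data broadcast problem with non-uniform transmission times," *Algorithmica*, vol. 35, 2003.

[7] K. Saurav, "3-competitive policy for minimizing age of information in multi-source M/G/1 queuing model," arXiv:2201.03502.

[8] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953.

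[9] Z. Zhao, V. Tripathi, and I. Kadota, "Scheduling policies for age minimization in wireless networks with mixed update sizes," arXiv:2503.23658.

[10] M. Queyranne, "Structure of a simple scheduling polyhedron," *Math. Programming*, vol. 58, 1993.
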